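\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Exploration in High Dimensional Bandit Problems\\ with Arbitrary Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
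\begin{document}
\maketitle

\begin{abstract}
Unified analyses of high dimensional contextual bandits bound the regret of a particular algorithm. They do not say how small the regret can be, or how one should explore. We answer both questions, including the leading constant, for Gaussian contexts in the data-poor regime. The arms may have arbitrary covariances and cross-covariances, and each has its own linear, nonlinear or logistic reward model. The prior is arbitrary apart from a concentration condition, which holds for sparse, group-sparse and low-rank classes with given magnitudes. Up to an error $o(T)$ that is uniform in the dimension, the optimal regret is given by a deterministic control problem whose state is one monotone function per arm. The structure enters only through its Gaussian denoising problem, and a single algorithm attains the optimum. We solve the control problem for the LASSO, group-sparse and low-rank bandits, and for the one-armed bandit with any structure.
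\end{abstract}

\section{Introduction}

In many contextual bandit problems the unknown parameter has far more coordinates than there are rounds, and learning is possible only because the parameter is structured. Sparse parameters are studied in \cite{BB,KP,OIZ,LHO}, and low-rank matrices in \cite{Jun,Lu}. Hao, Lattimore and Wang \cite{HLW} identified the difficulty of this data-poor regime: the arms that reveal the structure need not be the arms that pay well.

Li, Barik and Honorio \cite{LBH} asked whether one algorithm and one analysis can handle all such problems. Their algorithm pulls arms uniformly, fits a regularized estimator, and commits to it. They bound its regret for every decomposable regularizer. This leaves open what the best possible regret is for a given structure, which feature of the structure determines it, and whether exploring and then committing is the right strategy.

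Exact answers are known in two situations where exploration plays no role. Without decisions, the limits of estimation are known for priors with i.i.d.\ coordinates \cite{RP,BKMMZ} and for rotationally invariant matrices \cite{XMZK}. With decisions, the closest work is by Singhvi, Zou and Bhattacharjee \cite{SZB}. They compute the Bayes regret of a linear bandit with an isotropic Gaussian prior and a horizon proportional to the dimension. In their model all policies learn equally fast, so greedy play is optimal. Once the arms differ or the rewards are nonlinear, the policy affects what is learned. Once the prior is structured, the posterior has no closed form and can undergo phase transitions. We treat all of these effects together.

Our contributions are as follows (see Table \ref{tab}).
\begin{itemize}
\item We determine what an adaptive policy knows after $t$ rounds. Its history matters only through $K$ monotone functions, which we call its precision profile (Lemma \ref{lem:curve}).
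\item We prove that the optimal regret is given by a deterministic control problem on these profiles, and we give one algorithm that attains it (Theorem \ref{thm:main}). No regularizer, eigenvalue condition or margin condition is used. On symmetric parameter classes the result is the exact minimax regret.
\item We solve the control problem in several cases. For sparse and group-sparse parameters with flat magnitudes, explore-then-commit is exactly optimal, provided that it explores with the right arm. For the one-armed bandit we find the optimal exploration bonus for every structure.
\end{itemize}

The proof builds on Mourrat's Hamilton--Jacobi approach to non-adaptive inference \cite{Mou,CX}, and on the classical uniqueness argument for semiconcave solutions \cite[Section 3.3]{Evans}. We also use decorrelation by a small side observation \cite{Mon,BKMMZ}, the two-replica argument of \cite{DF}, and the exchange argument of \cite{Top}. The concavity of the information carried by one sample appears in \cite{BKMMZ}. History-dependent replica equations were derived heuristically for query selection in \cite{SOS}. The main new steps are a pathwise solution of the equation when the policy chooses the Hamiltonian in every round, and a comparison between policies and plans that remains valid across phase transitions.

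\begin{table}[t]
\centering\footnotesize
\caption{The most closely related results.}\label{tab}
\begin{tabular}{lllll}
\hline
 & Structure & Arms & Rewards & Result\\ \hline
\cite{HLW} & sparse & fixed set & linear & regret rates\\
\cite{LBH} & decomposable norm & restricted eigenvalue & Lipschitz & regret upper bound\\
\cite{BKMMZ,XMZK} & i.i.d.\ or invariant prior & no decisions & nonlinear & exact estimation error\\
\cite{SZB} & isotropic Gaussian prior & equally informative & linear & exact regret, greedy optimal\\
\textbf{This paper} & any self-averaging prior & any Gaussian covariance & nonlinear & exact regret and exploration\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Notations.} The letter $g$ denotes a fresh standard Gaussian variable or vector, and $\preceq$ is the positive semidefinite order. We consider a sequence of problems with horizon $T\to\infty$. The number of arms $K$ and the reward models are fixed, and constants $C$ depend only on them. The dimension, the prior and the covariances may vary arbitrarily with $T$.

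\textbf{Contextual Bandits.} A parameter $\theta\in\R^d$ is drawn from a prior $\mu$. In round $t$ the learner sees contexts $X_t=(x_{t,1},\dots,x_{t,K})$. They are i.i.d.\ over $t$, independent of $\theta$, and centered jointly Gaussian with $\E[x_{t,a}x_{t,b}^\top]=\Sigma_{ab}$. We regard the learner's random seed as part of $X_t$. The learner picks an arm $a_t$ and receives a reward $y_t$ with density $p_{a_t}(\cdot\,|\,\ip{x_{t,a_t},\theta})$ and mean $f_{a_t}(\ip{x_{t,a_t},\theta})$. Everything except $\theta$ is known. The regret is
\[
\mathrm{Regret}(T)=\sum_{t=1}^T\Big[\max_a f_a(\ip{x_{t,a},\theta})-f_{a_t}(\ip{x_{t,a_t},\theta})\Big].
\]
For $\vartheta\in\R^d$, let $Q[\vartheta]=(\vartheta^\top\Sigma_{ab}\vartheta)_{a,b}$ be the covariance matrix of the scores $\ip{x_{t,a},\vartheta}$. Put $\Sigma_a=\Sigma_{aa}$, $|\vartheta|_a^2=\vartheta^\top\Sigma_a\vartheta$ and $R=\E Q[\theta]$.

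\begin{assumption}\label{a:norm}
$|\theta|_a\le1$ almost surely for every arm $a$.
\end{assumption}

\begin{assumption}\label{a:link}
Each arm has one of two reward models, where $z=\ip{x_{t,a},\theta}$. Either $y=f_a(z)+\sigma_a g$, with $\sigma_a>0$, $f_a\in C^2$, $1/C\le f_a'\le C$ and $|f_a''|\le C$. Or $y$ is Bernoulli with mean $f_a(z)=(1+e^{-c_a-b_az})^{-1}$, with $b_a>0$.
\end{assumption}

\textbf{The Denoising Problem.} For a $K\times K$ matrix $H\succeq0$, let $\Sigma(H)=\sum_{a,b}H_{ab}\Sigma_{ab}$ and $Y_H=\Sigma(H)^{1/2}\theta+g$. Define
\[
D_\theta(H)=\mathrm{KL}(P_{Y_H|\theta}\,\|\,P_{Y_H}),\qquad F(H)=\E D_\theta(H)=I(\theta;Y_H),\qquad Q(H)=\E\, Q\big[\E[\theta|Y_H]\big].
\]
By data processing and the I-MMSE identity \cite{GSV}, for $H\preceq H'$ and $w\in\R^K$,
\begin{equation}\label{eq:immse}
0\preceq Q(H)\preceq Q(H')\preceq R,\qquad \frac{d}{dz}F(H+zww^\top)=\frac12 w^\top\big(R-Q(H+zww^\top)\big)w .
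\end{equation}
In particular, $F$ is concave along positive semidefinite directions.

\begin{assumption}[Self-averaging]\label{a:sa}
$\E\|Q[\theta]-R\|=o(1)$. For each constant $c$, $\E|D_\theta(H)-F(H)|=o(T)$ uniformly over $0\preceq H\preceq cTI$.
\end{assumption}

This assumption excludes mixtures of macroscopically different structures. It does not restrict what the structure is.

\begin{example}[Symmetric classes]\label{ex:orbit}
Let a compact group of orthogonal maps preserve the law of the contexts, and let $\mu$ be uniform on an orbit. Examples are sparse vectors with given magnitudes, group-sparse matrices with given rows, and matrices with given singular values. Then $Q[\theta]$ and $D_\theta(H)$ are constant on the orbit, so Assumption \ref{a:sa} holds. Moreover, the optimal Bayes regret equals the \emph{minimax} regret over the orbit. Indeed, applying one uniformly random group element to all contexts makes a policy's regret equal to its Bayes regret at every point of the orbit.
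\end{example}

\begin{example}[Independent coordinates]
Let $d\to\infty$, let the $\theta_i$ be independent with $|\theta_i|\le d^{-1/2}$, and allow any covariances with $\Sigma_a\preceq I$. With $A=\Sigma(H)$,
\[
D_\theta(H)=\tfrac12\theta^\top A\theta-\E_g\log\int e^{\ip{A\theta+A^{1/2}g,\vartheta}-\vartheta^\top A\vartheta/2}\mu(d\vartheta).
\]
Both terms are convex and $\|A\|_{op}$-Lipschitz on the unit ball. By the convex Poincar\'e inequality \cite[Chapter 3]{BLM}, their variances are $O(\|A\|_{op}^2/d)$. Hence Assumption \ref{a:sa} holds.
\end{example}

\section{Main results}

Assumptions \ref{a:norm}--\ref{a:sa} are in force from now on.

\subsection{The learning curve}

Let $p_a(y|s,m)=\E p_a(y|s+\sqrt m g)$ be the reward density when the score is $s$ and the remaining uncertainty has variance $m$. Let $\bar f_a(s,m)$ be its mean and $J_a(s,m)$ its Fisher information about $s$. Define
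\begin{equation}\label{eq:j}
j_a(s,M;m)=\E J_a(s+\sqrt{M-m}\,g,\,m)\ \text{ if } m\le M,\qquad j_a(s,M;m)=J_a(s,M)\ \text{ if } m>M.
\end{equation}
A sample taken at score $s$, when the squared error is $M$, contributes precision $j_a(s,M;m)$ once the error has fallen to $m$. For a linear arm, $y=c_a+z+\sigma_ag$, we use $j_a=1/(\sigma_a^2+m)$ for all $m$. This agrees with \eqref{eq:j} for $m\le M$.

\begin{definition}\label{def:profile}
A \emph{precision profile} is a vector $\gamma=(\gamma_1,\dots,\gamma_K)$ of continuous nonincreasing functions from $[0,4]$ to $[0,\infty)$. Define
\begin{equation}\label{eq:Phi}
\Phi(\gamma,H)=\min_{k:\ \gamma_a(4)\le k_a\le\gamma_a(0)}\Big\{F(H+\diag k)+\frac12\sum_{a=1}^K\int_0^4(\gamma_a(m)-k_a)_+\,dm\Big\}.
\end{equation}
Let $k(\gamma)$ be the lexicographically first minimizer for $H=0$, and put $\cQ(\gamma)=Q(\diag k(\gamma))$.
\end{definition}

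For the analysis, we draw $\eta$ uniformly from $[0,\sqrt T]^K$ and generate a weak \emph{hint} $Y_{\diag\eta}$. The policy never sees it. Let $\cF_t$ be generated by $\eta$, the hint and the first $t$ rounds. Put
\[
\hat\theta_t=\E[\theta|\cF_t],\qquad M_{t,a}=\E\big[|\theta-\hat\theta_t|_a^2\,\big|\,\cF_t\big],\qquad S_{t,a}=\ip{x_{t,a},\hat\theta_{t-1}}.
\]
The profile of the policy after $t$ rounds is
\[
\gamma^t_a=\sum_{i\le t:\ a_i=a}j_a(S_{i,a},M_{i-1,a};\,\cdot\,).
\]
Let $\bar\theta_t$ be the learner's own posterior mean, without the hint. A policy is \emph{$\eps$-exploring} if in every round an independent coin of bias at least $\eps$ makes it pull a uniformly random arm.

\begin{lemma}[Learning Curve]\label{lem:curve}
Fix $\eps>0$ and any policy. There are $\cF_t$-measurable $\zeta_t>0$ with $\sum_{t<T}\E\zeta_t=o(T)$ such that
\[
Q[\hat\theta_t]\preceq\cQ(\gamma^t+\eps T)+\zeta_tI .
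\]
If the policy is $\eps$-exploring, then also $Q[\hat\theta_t]\succeq\cQ(\gamma^t)-\zeta_tI$ and $\max_a|\hat\theta_t-\bar\theta_t|_a\le\zeta_t$.
\end{lemma}

\begin{remark}
The proof is in Appendix \ref{app:curve}. This lemma plays the role of an oracle inequality, but it is two-sided and applies to adaptively collected data. The shift by $\eps T$ allows for jumps of $\cQ$ at phase transitions.
\end{remark}

\subsection{The general algorithm}

\begin{definition}\label{def:plan}
A \emph{control} is a pair $(Q,\pi)$, where $0\preceq Q\preceq R$ and $\pi$ is a randomized map from $\R^K$ to the arms. With $S\sim N(0,Q)$ and $A\sim\pi(S)$, its gain and its profile are
\[
G(Q,\pi)=\E\bar f_A(S_A,R_{AA}-Q_{AA}),\qquad
\Gamma_a(Q,\pi)=\E\big[\mathbf 1\{A=a\}\,j_a(S_a,R_{aa}-Q_{aa};\,\cdot\,)\big].
\]
A \emph{plan} is a sequence of controls that is feasible in the problem
\begin{equation}\label{eq:V}
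V_T=\sup\Big\{\sum_{t=1}^TG(Q_t,\pi_t)\ :\ Q_t\preceq\cQ\Big(\sum_{i<t}\Gamma(Q_i,\pi_i)\Big)\text{ for all }t\Big\}.
\end{equation}
\end{definition}

Problem \eqref{eq:V} is deterministic, and it involves the structure only through $F$, $Q(\cdot)$ and $R$. Algorithm \ref{alg} first explores briefly, so that it knows slightly more than a given plan requires. It then blurs its own scores down to the level the plan expects.

\begin{algorithm}[ht]
\caption{Explore-Then-Steer}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps\in(0,1)$ and a plan with total gain at least $V_T-1$
\FOR{$t=1$ to $T$}
\IF{$t\le\lceil\eps T\rceil$ or an independent coin of bias $\eps$ lands heads}
\STATE Pull a uniformly random arm
\ELSE
\STATE Take the next unused control $(Q,\pi)$ of the plan, and set $\bar Q=Q[\bar\theta_{t-1}]$
\STATE Let $\beta\ge0$ be minimal with $Q\preceq\bar Q+\beta I$, and set $S'=(\ip{x_{t,a},\bar\theta_{t-1}})_a+\sqrt\beta\,g$
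\STATE Draw $S$ from the law of $N_1$ given $N_1+N_2=S'$, where $N_1\sim N(0,Q)$ and $N_2\sim N(0,\bar Q+\beta I-Q)$ are independent
\STATE Pull $a_t\sim\pi(S)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

Let $Z\sim N(0,R)$ and $f^*=\E\max_af_a(Z_a)$.

\begin{theorem}[Problem Independent Optimal Regret]\label{thm:main}
Under Assumptions \ref{a:norm}--\ref{a:sa},
\[
\inf_{\text{policies}}\E[\mathrm{Regret}(T)]=Tf^*-V_T+o(T).
\]
For each fixed $\eps$, Algorithm \ref{alg} has expected regret at most $Tf^*-V_T+C\eps T+o(T)$.
\end{theorem}

\textbf{Proof Sketch.} Add an imaginary Gaussian observation of strength $h$, and view the information about $\theta$ as a function of $(t,h)$. Its derivative in $h_a$ is half the squared error on arm $a$. Its increment in $t$ is a concave function of that error, and the policy only chooses which concave function. This is a Hamilton--Jacobi equation with solution \eqref{eq:Phi}, and differentiating the solution gives Lemma \ref{lem:curve}. Since $\cQ$ is monotone, a head start of $O(\eps T)$ rounds lets a plan imitate any policy, and lets the algorithm imitate any plan. The full proof is in Appendix \ref{app:main}. \hfill$\square$

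\begin{remark}
For linear arms the profile is $\gamma_a(m)=n_a/(\sigma_a^2+m)$, where $n_a$ is the number of pulls. The Bayesian dynamic program over $d$-dimensional posteriors then reduces to a problem on $K$ counters, even if the covariances do not commute. For nonlinear arms, it also matters when and at which score each sample was taken.
\end{remark}

\begin{remark}
The theorem gives the leading constant whenever the regret is of order $T$. This is the data-poor regime, such as $T\asymp s\log(d/s)$ or $T\asymp rd$. It gives no rate for much longer horizons. Unlike \cite{LBH}, we need Gaussian contexts. Algorithm \ref{alg} uses posterior means, and we do not claim that it runs in polynomial time.
\end{remark}

\section{Applications on existing problems}

The proofs for this section and the next are in Appendix \ref{app:appl}.

\subsection{LASSO and group-sparse matrix bandits}

In the LASSO bandit, let $\theta$ have $s$ nonzero entries equal to $\pm s^{-1/2}$. Let $\Sigma_{ab}=R_{ab}I_d$ for a fixed $R$ with diagonal in $(0,1]$.

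In the group-sparse bandit, the arms share one context $x\sim N(0,I_d)$, and arm $a$ uses column $a$ of a $d\times K$ matrix. This matrix is an unknown signed row permutation of a matrix $\Theta_0$ with $s$ nonzero rows. On these rows, column $a$ has entries $\pm\sqrt{\rho_a/s}$, for fixed $\rho_a\in(0,1]$. Thus $R=\Theta_0^\top\Theta_0$.

In both problems, allow any reward models from Assumption \ref{a:link}. Let $\Delta_a=f^*-\E f_a(Z_a)$ be the cost of a blind pull of arm $a$. Let $I_a$ be the mutual information between $Z_a$ and $y\sim p_a(\cdot|Z_a)$.

\begin{corollary}\label{cor:sparse}
If $d/s\to\infty$ and $T\asymp s\log(d/s)$, the minimax regret in both problems is
\[
\min\Big\{T\min_a\Delta_a,\ \ s\log(d/s)\min_a\frac{\Delta_a}{I_a}\Big\}+o(T).
\]
\end{corollary}

\begin{remark}
The second term is attained by a plan that pulls the arm with the least regret per unit of information until the support is revealed, and then commits. So the two-stage design of \cite{LBH} is optimal here. Uniform exploration replaces $\min_a\Delta_a/I_a$ by $\sum_a\Delta_a/\sum_aI_a$, which is larger unless all the ratios agree.
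\end{remark}

\subsection{Low-rank matrix bandit}

Let the parameter be a $d\times d$ matrix of fixed rank $r$ whose nonzero singular values equal $r^{-1/2}$. Let the contexts be independent with i.i.d.\ $N(0,1)$ entries, and let $y=z+\sigma g$. Write $E_K$ for the expected maximum of $K$ independent standard Gaussians.

\begin{corollary}\label{cor:rank}
If $d\to\infty$ and $T/(rd)\to\sigma^2\lambda+2-1/\lambda$ for some $\lambda\ge1$, the minimax regret is
\[
E_K\,rd\,\Big[\frac32-\frac1{2\lambda^2}+\sigma^2(1+\log\lambda)\Big]+o(T).
\]
\end{corollary}

\begin{remark}\label{rem:rank}
The proof gives the whole learning curve $\cQ=q(n)I$ after $n$ pulls. We have $q(n)\to0$ for $n\le(1+\sigma^2)rd$, and $q(n)\to(1-1/\lambda)^2$ when $n/(rd)\to\sigma^2\lambda+2-1/\lambda$. After a burn-in, this structure is learned gradually.
\end{remark}

\section{Application on a new problem: the structured one-armed bandit}

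Consider a high dimensional version of Woodroofe's one-armed bandit with covariates \cite{Woo}. Arm 1 pays $\ip{x,\theta}+\sigma g$, with any covariance and any prior satisfying our assumptions. Arm 2 has zero context and a known mean $c$. If $c>0$ and $\E\theta=0$, the greedy policy never tries arm 1.

Let $q(n)=\cQ(\gamma)_{11}$ for $\gamma_1(m)=n/(\sigma^2+m)$. For $\ell>0$, define the bonus $b(q,\ell)$ by
\[
\E\big(\sqrt q\,g+b(q,\ell)-c\big)_+=\ell .
\]

\begin{theorem}\label{thm:one}
The largest expected total reward of any policy is
\[
cT+\sup_{0\le n<T}\ \inf_{\ell>0}\Big\{\ell T-\int_0^nb(q(n'),\ell)\,dn'\Big\}+o(T).
\]
\end{theorem}

\begin{remark}
After $n'$ pulls of arm 1, the plan constructed in the proof pulls it when its score plus $b(q(n'),\ell)$ exceeds $c$. The bonus is thus set by a conservation law: the expected positive part of the bonus-adjusted advantage stays equal to $\ell$. For low-rank matrices, Remark \ref{rem:rank} makes the formula explicit.
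\end{remark}

\appendix

\section{Technical Lemmas}

For a continuous nonincreasing $j:[0,4]\to[0,\infty)$, write
\[
\cH_j(m)=\frac12\int_0^mj(m')\,dm',\qquad \cL_j(k)=\frac12\int_0^4(j(m)-k)_+\,dm .
\]

\begin{lemma}[Reward Models]\label{lem:j}
Let $M$ range over a bounded set. There are constants $v,\Lambda$ such that the following hold.
\begin{enumerate}
\item[(a)] $j_a$ is continuous with values in $(0,v]$. The map $m\mapsto\log j_a(s,M;m)$ is nonincreasing and $\Lambda$-Lipschitz.
\item[(b)] $\cK_a(z,s,m):=\mathrm{KL}(p_a(\cdot|z)\,\|\,p_a(\cdot|s,m))$ is continuous and at most $C((z-s)^2+m)$. For $m\le M$ and independent $s_1\sim N(0,M-m)$, $s_2\sim N(0,m)$,
\[
\E\,\cK_a(s+s_1+s_2,\,s+s_1,\,m)=\cH_{j_a(s,M;\cdot)}(m).
\]
\item[(c)] $\E j_a(s+\sqrt b\,g,M;m)\ge j_a(s,M+b;m)$ for $b\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity follows by dominated convergence. Fisher information and KL divergence are convex, so their upper bounds follow from those of the unsmoothed models.

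Let $W$ be a Brownian motion and $p_u=p_a(y|s+W_u,M-u)$ for $0\le u\le M$. Primes denote derivatives in $s$. For fixed $y$ we have $dp=p'\,dW$ and $dp'=p''\,dW$, and both $p\log p$ and $p'^2/p$ are bounded. It\^o's formula gives
\[
\frac d{du}\E[p\log p]=\frac12\E\frac{p'^2}p,\qquad \frac d{du}\E\frac{p'^2}p=\E\big[p\,((\log p)'')^2\big].
\]
The integral of $\E[p'^2/p]$ over $y$ is $j_a(s,M;M-u)$. The first identity therefore gives (b), and the second shows that $j_a$ is nonincreasing in $m$. The left side of (c) equals $j_a(s,M+b;\min\{m,M\})$, so (c) follows.

For the Lipschitz bound it suffices to show $\int p\,((\log p)'')^2\le\Lambda J_a$. With Gaussian noise, the left side is at most $2\int(p''^2/p+p'^4/p^3)$. By joint convexity, this is at most the supremum of the same expression for the unsmoothed model, which is finite. Also $J_a(s,m)\ge C^{-2}/(\sigma_a^2+C^2m)$ by the Cram\'er--Rao inequality. In the Bernoulli case, the inequalities $|p''|\le b_a|p'|$ and $|p'|\le b_ap$ survive smoothing, because $p'$ has constant sign. They give $|(\log p)''|\le2b_a|(\log p)'|$.

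For the convention used for linear arms, (a) and (c) are immediate and (b) is unchanged.
\end{proof}

Put $\kappa=\min_a\min_{q,M\in[0,1]}\E j_a(\sqrt q\,g,M;4)>0$. In expectation, a uniformly random pull adds at least $\kappa/K$ to every value of a profile.

\begin{lemma}[Profiles]\label{lem:profile}
\begin{enumerate}
\item[(a)] For $m\in[0,4]$ and $k\in[j(4),j(0)]$, we have $km/2+\cL_j(k)\ge\cH_j(m)$, with equality exactly when $k=j(m)$. Consequently, $k(\gamma)_a=\gamma_a(R_{aa}-\cQ(\gamma)_{aa})$.
\item[(b)] $\Phi(\gamma+je_a,H)=\min_{j(4)\le z\le j(0)}\{\Phi(\gamma,H+ze_ae_a^\top)+\cL_j(z)\}$.
\item[(c)] Let $k,k'$ be minimizers for $(\gamma,H)$ and $(\gamma',H')$. Suppose that $\beta\ge0$, $H\preceq H'+\beta I$, and $\gamma'>\gamma+\beta$ pointwise. Then $H+\diag k\preceq H'+\diag k'$. In particular, $\gamma<\gamma'$ implies $\cQ(\gamma)\preceq\cQ(\gamma')$.
\end{enumerate}
\end{lemma}

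\begin{proof}
(a) The difference of the two sides is $\frac12\int_0^m(k-j)_++\frac12\int_m^4(j-k)_+$. For the consequence, $F$ lies below its tangent in $k_a$. So $k(\gamma)_a$ remains a minimizer when $F$ is replaced by that tangent, whose slope is given by \eqref{eq:immse}.

(b) We have $\cL_{\gamma_a+j}(k+z)\le\cL_{\gamma_a}(k)+\cL_j(z)$. Equality holds when $k=\gamma_a(m)$ and $z=j(m)$ for a common $m$, and every feasible sum has this form.

(c) Put $e=(k+\beta\mathbf 1-k')_+$. It suffices to show $e=0$. If $e_a>0$, then $k_a-e_a=k'_a-\beta>\gamma_a(4)$ and $k'_a+e_a=k_a+\beta<\gamma'_a(0)$. So we may replace $(k,k')$ by $(k-e,k'+e)$. Since $H+\diag(k-e)\preceq H'+\diag k'$, \eqref{eq:immse} shows that the sum of the two $F$ terms does not increase. The sum of the other terms changes by
\[
\frac12\sum_a\int_{k_a-e_a}^{k_a}\Big(\big|\{\gamma_a>z\}\big|-\big|\{\gamma_a'>z+\beta\}\big|\Big)dz,
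\]
where $|\cdot|$ is length. The integrand is negative for $\gamma_a(4)<z<\gamma_a(0)$, by continuity of the profiles. Thus $e\ne0$ contradicts minimality.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $x,x'\sim N(0,I)$ and a random element $\Omega$ be independent. Let $U_0$ be a fixed vector and $U_1,U_2$ functions of $\Omega$, all of norm at most $2$. Suppose $\E U_iU_i^\top\preceq\alpha I$ for $i=1,2$. Let $\Psi_\Omega:\R^3\to\R$ belong to a fixed family that is equicontinuous on compact sets and bounded by a fixed polynomial. Then
\[
\E_x\Big|\E_\Omega\Psi_\Omega(\ip{x,U_0},\ip{x,U_1},\ip{x,U_2})-\E_{\Omega,x'}\Psi_\Omega(\ip{x,U_0},\ip{x',U_1},\ip{x',U_2})\Big|^2
\]
is bounded, and tends to zero as $\alpha\to0$ at a rate that depends only on the family.
\end{lemma}

\begin{proof}
Expand the square using an independent copy $\Omega'$. Given $(\Omega,\Omega')$, each of the four terms is the expectation of $\Psi_\Omega(s_0,s_1,s_2)\Psi_{\Omega'}(s_0,s_1',s_2')$ under a centered Gaussian law on $\R^5$. The four covariance matrices differ only in whether the entries $\ip{U_0,U_i}$, $\ip{U_0,U_i'}$ and $\ip{U_i,U_l'}$ are replaced by zero. These entries have second moment at most $4\alpha$. The expectation is a bounded and uniformly continuous function of the covariance, so the four terms cancel in the limit.
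\end{proof}

\section{Proof of Lemma \ref{lem:curve}}\label{app:curve}

\subsection{Notations}

Fix $w\in\R^K$ with $\|w\|_1\le1$. Introduce a virtual arm $0$, which is never pulled, with $\Sigma_0=\Sigma(ww^\top)$. Note that $|\vartheta|_0\le\max_{a\ge1}|\vartheta|_a$.

For $h\in\R_+^{K+1}$, let $\cG_{t,h}$ be generated by $\cF_t$ and the processes $z\Sigma_a^{1/2}\theta+B^a_z$ for $z\le h_a$ and $0\le a\le K$. The $B^a$ are independent Brownian motions, which the policy does not see. These processes are equivalent to an observation $Y_{H(h)}$, where $H(h)=h_0ww^\top+\diag(h_1,\dots,h_K)$. Let $\mu_{t,h}$ and $\hat\theta_{t,h}$ be the posterior and its mean given $\cG_{t,h}$. Define
\[
\iota_t(h)=\log\frac{d\mu_{t,h}}{d\mu}(\theta),\qquad u_t(h)=\E[\iota_t(h)\,|\,\cF_t,\theta],\qquad U_1=\hat\theta_{t,h}-\hat\theta_t,\qquad U_2=\theta-\hat\theta_{t,h}.
\]
Let $C_a^h=\mathrm{Cov}(\Sigma_a^{1/2}\theta\,|\,\cG_{t,h})$ and $M_a^h=\tr C_a^h$, so that $M_a^0=M_{t,a}$. It\^o's formula gives the standard filtering identities in the variable $h_a$:
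\begin{equation}\label{eq:filter}
d\iota_t=\ip{\Sigma_a^{1/2}U_2,dB^a}+\tfrac12|U_2|_a^2\,dh_a,\qquad \partial_a\E M_a^h=-\E\tr\big[(C_a^h)^2\big].
\end{equation}
By Bayes' rule, with $g_a=B^a_{h_a}/\sqrt{h_a}$,
\[
\iota_t(h)=\iota_t(0)-\log\int\exp\Big(\sum_a\sqrt{h_a}\,\ip{g_a,\Sigma_a^{1/2}(\vartheta-\theta)}-\frac{h_a}2|\vartheta-\theta|_a^2\Big)\mu_{t,0}(d\vartheta).
\]
This expression is $2\|h\|_1^{1/2}$-Lipschitz in $(g_a)_a$, and its second derivative in $\sqrt{h_a}$ is at most $4$. Together with \eqref{eq:filter} and the Gaussian Poincar\'e inequality, this gives
\begin{equation}\label{eq:reg}
2\partial_au_t=\E\big[|U_2|_a^2\,\big|\,\cF_t,\theta\big]\in[0,4],\qquad \partial_a^2u_t\le\frac1{h_a},\qquad \E|\iota_t(h)-u_t(h)|\le2\|h\|_1^{1/2}.
\end{equation}

Let $\nu=2\Lambda+1$. Let $\psi$ be the law of $h$ whose coordinates are independent with density proportional to $z^\nu e^{-z/T}$. This density is at most $1/T$. We write $\xi\approx\xi'$ if $\E|\xi-\xi'|=o(1)$ uniformly in $t$. In the next two lemmas, $h\sim\psi$ is independent of everything else and is included in all conditioning.

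\subsection{The information gained in one round}

\begin{lemma}\label{lem:conc}
For each arm $a\ge1$, we have $\|C_a^0\|_{op}\approx0$ and $\|C_a^h\|_{op}\approx0$. Moreover,
\[
|U_1+U_2|_a^2\approx M_{t,a},\qquad U_1^\top\Sigma_aU_2\approx0,\qquad |U_2|_a^2\approx M_a^h\approx2\partial_au_t(h).
\]
\end{lemma}

\begin{proof}
Since $0\le M_a^h\le1$, integrating the second identity in \eqref{eq:filter} over $h_a$ gives $\E\tr[(C_a^h)^2]\le1/T$. The policy does not see the hint, so the same argument in $\eta_a$ gives $\E\tr[(C_a^0)^2]\le T^{-1/2}$.

If $\vartheta$ is $\cG_{t,h}$-measurable and $|\vartheta|_a\le2$, then $\E(\vartheta^\top\Sigma_aU_2)^2\le4\E\|C_a^h\|_{op}$. Taking $\vartheta=U_1$ proves the middle claim. Taking $\vartheta=\hat\theta_{t,h}$ and using Assumption \ref{a:sa} gives $|U_2|_a^2\approx R_{aa}-|\hat\theta_{t,h}|_a^2\approx M_a^h$. The same argument at $h=0$ proves the first claim.

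It remains to compare with $\partial_au_t$. Let $\rho=T^{2/3}$. The posterior mean is a martingale in $h_a$, so the density bound gives $\E|\hat\theta_{t,h+ze_a}-\hat\theta_{t,h}|_a^2\le\rho/T$ for $z\le\rho$. The first identity in \eqref{eq:filter} now yields
\[
\E\Big|\frac2\rho\big(\iota_t(h+\rho e_a)-\iota_t(h)\big)-|U_2|_a^2\Big|\le2\rho^{-1/2}+4(\rho/T)^{1/2}.
\]
By \eqref{eq:reg}, replacing $\iota_t$ by $u_t$ costs $O(\sqrt T/\rho)$. Thus $|U_2|_a^2$ is within $O(T^{-1/6})$ in $L^1$ of a function of $(\cF_t,\theta,h)$. It is therefore within twice that distance of its conditional expectation $2\partial_au_t$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $a=a_{t+1}$ and $j=j_a(S_{t+1,a},M_{t,a};\cdot)$. Then $\E(u_{t+1}-u_t)^2\le C$. For every function $\xi$ of $(\cF_t,\theta,h)$ with $|\xi|\le1$,
\[
\E\big[\xi\,(u_{t+1}-u_t)\big]=\E\big[\xi\,\cH_j(2\partial_au_t)\big]+o(1),
\]
uniformly in $t$ and $\xi$.
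\end{lemma}

\begin{proof}
We have $u_{t+1}-u_t=\E[\iota_{t+1}-\iota_t\,|\,\cF_{t+1},\theta]$, so it suffices to treat $\iota_{t+1}-\iota_t$. For each arm $b$, put
\[
z_b=\ip{x_{t+1,b},\theta},\qquad s_b=\ip{x_{t+1,b},\hat\theta_{t,h}},\qquad \bar p_b(y)=\E[p_b(y|z_b)\,|\,\cG_{t,h},X_{t+1}].
\]
Then $\iota_{t+1}-\iota_t=\log p_a(y_{t+1}|z_a)-\log\bar p_a(y_{t+1})$. Both reward models satisfy $-C(1+y^2+z^2)\le\log p_b(y|z)\le C$. By Jensen's inequality, the two logarithms above and $\log p_a(y_{t+1}|s_a,M_a^h)$ are bounded in $L^2$. This proves the first claim.

\emph{Step 1: the predictive density.} Condition on $\cG_{t,h}$. Apply Lemma \ref{lem:dec}, after multiplying all vectors by $\Sigma_b^{1/2}$, with fixed vector $\hat\theta_{t,h}$ and random vector $U_2$. With Lemma \ref{lem:conc}, this gives $\bar p_b(y)\approx p_b(y|s_b,M_b^h)$ for each fixed $y$ and every arm $b$. These densities are bounded and have bounded expected second moments, so their total variation distance is $\approx0$. This holds for all $K$ arms, and hence for the chosen arm.

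Given $(\cG_{t,h},X_{t+1})$, the reward has density $\bar p_a$. So the log-ratio of the two densities at $y_{t+1}$ tends to zero in probability, and then in $L^1$ by the $L^2$ bound. Averaging over the reward,
\[
\E[\xi(\iota_{t+1}-\iota_t)]=\E\big[\xi\,\cK_a(z_a,s_a,M_a^h)\big]+o(1).
\]

\emph{Step 2: the selection.} Now condition only on $\cF_t$. Let $\Omega$ consist of $\theta$ and the Brownian motions. It is independent of $X_{t+1}$, and $X_{t+1}$ determines the chosen arm. For each arm $b$, apply Lemma \ref{lem:dec} with fixed vector $\hat\theta_t$, random vectors $U_1,U_2$, and
\[
\Psi_\Omega(r_0,r_1,r_2)=\xi\,\cK_b(r_0+r_1+r_2,\,r_0+r_1,\,M_b^h).
\]
The conditional second moment matrices of $\Sigma_b^{1/2}U_1$ and $\Sigma_b^{1/2}U_2$ sum to $C_b^0$, so we may take $\alpha=\|C_b^0\|_{op}\approx0$. The error is small for every arm, and hence for the chosen arm.

We may thus keep $r_0=S_{t+1,a}$ and draw $(r_1,r_2)$ from a fresh context. Let $m=\min\{M_{t,a},2\partial_au_t\}$. By Lemma \ref{lem:conc}, we have $m\approx M_a^h\approx2\partial_au_t$, and the covariance of $(r_1,r_2)$ is $\approx\diag(M_{t,a}-m,m)$. Lemma \ref{lem:j}(b) completes the proof.
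\end{proof}

\subsection{Solving the equation}

\begin{lemma}\label{lem:hj}
$\E|u_t(h)-\Phi(\gamma^t,H(h))|=o(T)$, uniformly over $t\le T$ and $h\in[0,T]^{K+1}$.
\end{lemma}

\begin{proof}
Write $\Phi_t(h)=\Phi(\gamma^t,H(h))$ and $\chi_t=u_t-\Phi_t$. By \eqref{eq:immse} and \eqref{eq:Phi}, $\Phi_t$ is concave in each coordinate, with right derivative $\partial_a\Phi_t\in[0,\frac12]$. Let $\phi(z)=\sqrt{z^2+T}$ and
\[
\mathcal E_t=\E\int\phi(\chi_t)\,d\psi .
\]
We have $\Phi_0(h)=F(H(h))$. By \eqref{eq:filter} applied to the hint, $u_0(h)$ is within $O(\sqrt T)$ of $D_\theta(H(h))$ in $L^1$. Assumption \ref{a:sa} and the exponential tails of $\psi$ give $\mathcal E_0=o(T)$.

Take $a$ and $j$ as in Lemma \ref{lem:step}. Lemma \ref{lem:profile}(a),(b) and concavity give
\[
\cH_j\big(2\partial_a\Phi_t(h+ve_a)\big)\le\Phi_{t+1}(h)-\Phi_t(h)\le\cH_j\big(2\partial_a\Phi_t(h)\big).
\]
The two bounds differ by at most $v^2/T$ in $L^1(\psi)$, because $\partial_a\Phi_t$ is monotone and the density of $h_a$ is at most $1/T$. Since $|\phi'|\le1$ and $\phi''\le T^{-1/2}$, Taylor's formula and Lemma \ref{lem:step} with $\xi=\phi'(\chi_t)$ yield
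\begin{equation}\label{eq:drift}
\mathcal E_{t+1}-\mathcal E_t\le\E\int\phi'(\chi_t)\big[\cH_j(2\partial_au_t)-\cH_j(2\partial_a\Phi_t)\big]d\psi+o(1).
\end{equation}

The arm $a$ and the function $j$ do not depend on $h$, so we can bound the integral for each outcome separately. Fix all coordinates except $z=h_a$. The integrand equals $b(z)\,\partial_a[\phi(\chi_t)]$, where
\[
b(z)=\int_0^1j(2p_\lambda(z))\,d\lambda\le v,\qquad p_\lambda=\lambda\,\partial_au_t+(1-\lambda)\,\partial_a\Phi_t .
\]
By \eqref{eq:reg}, $p_\lambda(z)-\log z$ is nonincreasing. Lemma \ref{lem:j}(a) then shows that $B(z)=z^\nu b(z)$ is nondecreasing. Also $B(0+)=0$. Integration by parts gives
\begin{align*}
\int_0^\infty Be^{-z/T}\,\partial_a[\phi(\chi_t)]\,dz
&=-\int_0^\infty\phi(\chi_t)e^{-z/T}\,dB+\frac1T\int_0^\infty Be^{-z/T}\phi(\chi_t)\,dz\\
&\le\frac vT\int_0^\infty z^\nu e^{-z/T}\phi(\chi_t)\,dz .
\end{align*}
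Thus \eqref{eq:drift} becomes $\mathcal E_{t+1}\le(1+v/T)\mathcal E_t+o(1)$, and so $\max_t\mathcal E_t=o(T)$.

Finally, $\chi_t$ is $2$-Lipschitz in each coordinate. For fixed $\alpha>0$ and any $h\in[0,T]^{K+1}$, the cube $h+[0,\alpha T]^{K+1}$ has $\psi$-mass bounded below independently of $T$ and $h$. Hence $\E|\chi_t(h)|\le2(K+1)\alpha T+o(T)$. Let $\alpha\to0$.
\end{proof}

\subsection{From information to the learning curve}

Choose $\delta=o(T)$ such that the error in Lemma \ref{lem:hj} is $o(\delta)$. The function $z\mapsto\E[u_t(ze_0)|\cF_t]$ has the nonincreasing derivative $\frac12\E[M_0^{ze_0}|\cF_t]$. Put $N_t=\E[|\hat\theta_{t,\delta e_0}-\hat\theta_t|_0^2\,|\,\cF_t]$. Then
\begin{equation}\label{eq:sand1}
M_0^0-N_t\le\frac2\delta\,\E\big[u_t(\delta e_0)-u_t(0)\,\big|\,\cF_t\big]\le M_0^0 .
\end{equation}
By Assumption \ref{a:sa}, $M_0^0\approx w^\top(R-Q[\hat\theta_t])w$. We also have, once $\delta<\eps T$,
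\begin{equation}\label{eq:sand2}
w^\top\big(R-\cQ(\gamma^t+\eps T)\big)w\le\frac2\delta\big(\Phi(\gamma^t,\delta ww^\top)-\Phi(\gamma^t,0)\big)\le w^\top\big(R-\cQ(\gamma^t)\big)w .
\end{equation}
For the upper bound, use the minimizer for $H=0$ in both terms and apply \eqref{eq:immse}. For the lower bound, use the minimizer for $H=\delta ww^\top\preceq\delta I$ in both terms, and apply \eqref{eq:immse} and Lemma \ref{lem:profile}(c) with $\beta=\delta$.

Since $\gamma^t$ is $\cF_t$-measurable, Lemma \ref{lem:hj} shows that the middle terms of \eqref{eq:sand1} and \eqref{eq:sand2} differ by $o(1)$ in $L^1$. This proves the upper bound of Lemma \ref{lem:curve} in the direction $w$. It also proves the lower bound in that direction, up to $N_t$. All matrices involved are bounded, so finite nets of directions, with mesh tending slowly to zero, give the matrix inequalities.

It remains to bound $N_t$ and $\hat\theta_t-\bar\theta_t$ for an $\eps$-exploring policy. Let $\Xi$ consist of $\eta$, the hint and the observation of strength $\delta e_0$. Let $\bar\cF_t$ be the learner's history. By the chain rule and data processing,
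\[
\sum_{t<T}I(y_{t+1};\Xi\,|\,\bar\cF_t,X_{t+1})\le I(\theta;\Xi)\le(K\sqrt T+\delta)/2=o(T).
\]
By Pinsker's inequality and bounded fourth moments, revealing $\Xi$ changes the predicted mean reward by $o(1)$ in $L^2$, on average over $t$. Each arm $a$ is forced with probability at least $\eps/K$, independently of the contexts. So for a fresh $x\sim N(0,\Sigma_a)$,
\[
\sum_{t<T}\E\Big(\E[f_a(\ip{x,\theta})\,|\,\bar\cF_t,\Xi,x]-\E[f_a(\ip{x,\theta})\,|\,\bar\cF_t,x]\Big)^2=o(T).
\]
Project onto the linear functions of $x$, which does not increase the $L^2$ norm. By Stein's identity, $f_a(\ip{x,\theta})$ projects to $\E_g[f_a'(|\theta|_ag)]\,\ip{x,\theta}$. The coefficient is bounded, and by Assumption \ref{a:sa} it is $\approx\E f_a'(\sqrt{R_{aa}}g)\ge1/C$. Hence
\[
\sum_{t<T}\E|\hat\theta_{t,\delta e_0}-\bar\theta_t|_a^2=o(T)\qquad\text{for every arm }a.
\]
The increments $\hat\theta_t-\bar\theta_t$ and $\hat\theta_{t,\delta e_0}-\hat\theta_t$ are orthogonal, so both obey this bound. \hfill$\square$

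\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Assumption \ref{a:sa}, the best arm earns $f^*+o(1)$ per round in expectation. So we compare the expected total reward with $V_T$.

Call a sequence of errors \emph{negligible} if the sum over $t$ of their expected absolute values is $o(T)$. For profiles we use the supremum norm. Four facts hold for every policy.
\begin{enumerate}
\item[(i)] $M_{t,a}\approx R_{aa}-Q[\hat\theta_t]_{aa}$, by Assumption \ref{a:sa}.
\item[(ii)] $\E[y_t|\cF_{t-1},X_t]\approx\bar f_{a_t}(S_{t,a_t},M_{t-1,a_t})$, by Lemmas \ref{lem:dec} and \ref{lem:conc} applied to each arm.
\item[(iii)] $\E\max_t\|\gamma^t-\sum_{i\le t}\E[\gamma^i-\gamma^{i-1}|\cF_{i-1}]\|_\infty=o(T)$. The increments are bounded and $v\Lambda$-Lipschitz in $m$, so this follows from Doob's inequality on a finite grid of values of $m$.
\item[(iv)] Let $S,S'$ be centered Gaussian variables of bounded variance, coupled in any way, and let $M,M'$ be bounded. Then $\E\|j_a(S,M;\cdot)-j_a(S',M';\cdot)\|_\infty$ and $\E|\bar f_a(S,M)-\bar f_a(S',M')|$ are bounded, and tend to zero uniformly with $\E(S-S')^2+|M-M'|$. This follows from uniform continuity on compact sets.
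\end{enumerate}

\subsection{No policy earns more than $V_T+o(T)$}

Fix a policy and $\eps>0$. We turn a typical run of the policy into a plan. Condition on $\cF_{t-1}$, so that the score vector $S_t$ has law $N(0,Q[\hat\theta_{t-1}])$. Put
\[
P=\cQ(\gamma^{t-1}+\eps T)^{1/2},\qquad S_t'=P(P^2+\zeta_{t-1}I)^{-1/2}S_t .
\]
By Lemma \ref{lem:curve}, the covariance $Q_t$ of $S_t'$ satisfies $Q_t\preceq P^2$, and $\E[\|S'_t-S_t\|^2|\cF_{t-1}]\le K\zeta_{t-1}$. Let $\pi_t$ be the conditional law of $a_t$ given $S_t'$ and $\cF_{t-1}$. Then $(Q_t,\pi_t)$ is a control that depends on the history. By (i), (ii) and (iv), the errors
\[
\E[y_t|\cF_{t-1}]-G(Q_t,\pi_t)\qquad\text{and}\qquad\E[\gamma^t-\gamma^{t-1}|\cF_{t-1}]-\Gamma(Q_t,\pi_t)
\]
are negligible. By (iii), with probability $1-o(1)$ we have $\sum_{i\le t}\Gamma(Q_i,\pi_i)>\gamma^t-\eps T$ for all $t$.

On this event, put $n_0=\lceil2K\eps T/\kappa\rceil$ controls in front of the sequence, each with $Q=0$ and a uniformly random arm. The profile accumulated before $(Q_t,\pi_t)$ then exceeds $\gamma^{t-1}+\eps T$. By Lemma \ref{lem:profile}(c), the first $T$ controls of the new sequence form a plan. Gains are bounded, so $\sum_tG(Q_t,\pi_t)\le V_T+Cn_0$ on this event. Hence $\E\sum_ty_t\le V_T+C\eps T+o(T)$. The sequence of policies and $\eps$ were arbitrary.

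\subsection{The algorithm earns at least $V_T-C\eps T-o(T)$}

Algorithm \ref{alg} is $\eps$-exploring. Let $\bar\gamma^t$ be the sum of the profiles of the controls it has used by round $t$. Call $t\ge\lceil\eps T\rceil$ \emph{good} if $\gamma^t>\bar\gamma^t$ pointwise.

Suppose that $t$ is good and that round $t+1$ uses the control $(Q,\pi)$. By feasibility, Lemma \ref{lem:profile}(c) and Lemma \ref{lem:curve},
\[
Q\preceq\cQ(\bar\gamma^t)\preceq\cQ(\gamma^t)\preceq Q[\hat\theta_t]+\zeta_tI\preceq\bar Q+C\zeta_tI .
\]
So $\beta\le C\zeta_t$ and $\E[\|S'-S_{t+1}\|^2|\cF_t]\le C\zeta_t$.

Given $\cF_t$, the construction ensures that $S\sim N(0,Q)$. It also ensures that $S'_a-S_a$ is independent of $(S,a_{t+1})$ and is centered Gaussian with variance $\tau_a=\bar Q_{aa}+\beta-Q_{aa}$. By (i), $M_{t,a}+\tau_a$ equals $R_{aa}-Q_{aa}$ up to a negligible error. Conditionally on $\cF_t$, and up to negligible errors, (iv) and Lemma \ref{lem:j}(c) give
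\begin{align*}
\E[\gamma_a^{t+1}-\gamma_a^t]&=\E\big[\mathbf 1\{a_{t+1}=a\}\,j_a(S'_a,M_{t,a};\cdot)\big]\\
&\ge\E\big[\mathbf 1\{a_{t+1}=a\}\,j_a(S_a,M_{t,a}+\tau_a;\cdot)\big]=\Gamma_a(Q,\pi).
\end{align*}
The same computation holds with equality for $\bar f_a$. By (ii), the conditional expected reward is $G(Q,\pi)$ up to a negligible error.

The initial rounds add at least $\kappa\eps T/K$ to the conditional expected increments of $\gamma^t$, and nothing to $\bar\gamma^t$. Later uniform pulls do not decrease $\gamma^t-\bar\gamma^t$. Fact (iii) also holds for $\bar\gamma^t$. Therefore, up to and including the first time that is not good,
\[
\gamma^t-\bar\gamma^t\ge\kappa\eps T/K-\mathrm{err},
\]
where $\mathrm{err}\ge0$ does not depend on $t$ and has expectation $o(T)$. By Markov's inequality, all times $t\ge\lceil\eps T\rceil$ are good with probability $1-o(1)$. With probability $1-o(1)$, the algorithm also uses all but at most $3\eps T$ controls of the plan. Gains and conditional expected rewards are bounded, so $\E\sum_ty_t\ge V_T-C\eps T-o(T)$. \hfill$\square$

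\section{Proofs for the Applications}\label{app:appl}

Example \ref{ex:orbit} applies to both corollaries, so in each case it suffices to evaluate $V_T$.

\subsection{Proof of Corollary \ref{cor:sparse}}

Let $D=s\log(d/s)$ and $\lambda(k)=\sum_aR_{aa}k_a$. The denoising problem has an all-or-nothing transition, as in \cite{RXZ}. Uniformly in $k$,
\begin{equation}\label{eq:aon}
F(\diag k)=\min\{\lambda(k)/2,\,D\}+o(D).
\end{equation}
The upper bound follows from \eqref{eq:immse} and from the entropy $(1+o(1))D$ of the prior. For the lower bound, let $\lambda(k)=(2+\eps)D$. Each nonzero coordinate or row then has energy $(2+\eps)\log(d/s)$. Thresholding the observed squared norms at $(2+\eps/2)\log(d/s)$ misclassifies $o(s)$ of them in expectation. So the conditional entropy of the support is $o(D)$, and $F\ge(1-o(1))D$. Monotonicity and concavity along rays give \eqref{eq:aon}.

Put $\mathcal I(\gamma)=\sum_a\cH_{\gamma_a}(R_{aa})$ and $\lambda^*=\lambda(k(\gamma))$. Trying $k_a=\gamma_a(R_{aa})$ and $k_a=\gamma_a(0)$ in \eqref{eq:Phi}, and using Lemma \ref{lem:profile}(a), we get
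\[
\min\{\lambda^*/2,D\}+(\mathcal I(\gamma)-\lambda^*/2)_+-o(D)\le\Phi(\gamma,0)\le\min\{\mathcal I(\gamma),D\}+o(D).
\]
If $\mathcal I(\gamma)\le(1-\eps)D$, this forces $\lambda^*\le(2-\eps)D$. Forward differences in \eqref{eq:aon}, together with \eqref{eq:immse}, then give $\cQ(\gamma)=o(1)$. If $\mathcal I(\gamma)\ge(1+\eps)D$, it forces $\lambda^*\ge(2+\eps)D$. Backward differences then give $\cQ(\gamma)=R-o(1)$, provided that every $\gamma_a(4)$ is of order $D$.

While $\mathcal I\le(1-\eps)D$, a control with arm probabilities $p$ therefore loses $\sum_ap_a\Delta_a+o(1)$ against $f^*$. By Lemma \ref{lem:j}(b), it adds $\sum_ap_aI_a+o(1)$ to $\mathcal I$. No control gains more than $f^*$. A plan either stays in this region for all $T$ rounds or leaves it, and these two cases give the two terms of the lower bound.

The first term is attained by always pulling the arm that minimizes $\Delta_a$. For the second, pull uniformly for $\eps D$ rounds, and then pull the arm that minimizes $\Delta_a/I_a$ for $(1+\eps)D/I_a$ rounds, using $Q=0$ throughout. If rounds remain, use $Q=R-o(1)$ and choose the arm with the largest predicted reward. Let $\eps\to0$. \hfill$\square$

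\subsection{Proof of Corollary \ref{cor:rank}}

Write the parameter as $UV^\top/\sqrt r$, with independent uniformly random orthonormal frames $U,V$. At precision $\sum_ak_a=\lambda rd$, the denoising problem is to observe $Y=\sqrt{\lambda d}\,UV^\top+W$, where $W$ has i.i.d.\ $N(0,1)$ entries. Let $m_d(\lambda)$ be its minimum mean squared error. For completeness, we prove the familiar limit
\[
m_d(\lambda)\to\bar m(\lambda):=1-(1-1/\lambda)_+^2 .
\]

For $\lambda>1$, the top $r$ singular values of $Y/\sqrt d$ converge in probability to $\sqrt\lambda+1/\sqrt\lambda$ \cite{BGN}. Their sum is convex in $\sqrt\lambda$. A subgradient is $\ip{UV^\top,\hat U\hat V^\top}$, where $\hat U,\hat V$ are the top singular frames. Hence this inner product converges to $r\omega$, with $\omega=1-1/\lambda$. The estimator $\omega\hat U\hat V^\top/\sqrt r$ shows that $\limsup m_d\le\bar m$.

For fixed frames $\hat U,\hat V$, the matrices $A=\hat U^\top U$ and $B=\hat V^\top V$ are independent, each with density of the form $e^{o(d)}\det(I-A^\top A)^{(d-2r-1)/2}$. If $\ip{A,B}\ge r\omega'$, then $\|A\|_F^2+\|B\|_F^2\ge2r\omega'$. By the AM--GM inequality, this event has probability at most $(1-\omega')^{rd+o(d)}$. Data processing, with $\omega'\uparrow\omega$, shows that the mutual information is at least $rd\log\lambda-o(d)$. By \eqref{eq:immse},
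\[
\liminf_d\frac12\int_0^\lambda m_d\ge\log\lambda,\qquad\text{while}\qquad\frac12\int_0^\lambda\bar m=\log\lambda+\frac1{2\lambda}.
\]
Thus $\limsup_d\int_0^\lambda|\bar m-m_d|\le1/\lambda$ for every $\lambda>1$. Let $\lambda\to\infty$. Since $m_d$ is monotone and $\bar m$ is continuous, $m_d\to\bar m$ locally uniformly.

By Lemma \ref{lem:profile}(a), after $n$ rounds every plan has a precision $\lambda_nrd$ satisfying $\lambda_n(\sigma^2+m_d(\lambda_n))=n/(rd)$. The limit of the left side is $(1+\sigma^2)\lambda$ for $\lambda\le1$ and $\sigma^2\lambda+2-1/\lambda$ for $\lambda\ge1$. It is strictly increasing, which proves Remark \ref{rem:rank}. The best gain subject to $Q\preceq qI$ is $E_K\sqrt q$, and $f^*=E_K$. Therefore
\[
\frac{Tf^*-V_T}{E_K\,rd}\to1+\sigma^2+\int_1^\lambda\frac1z\Big(\sigma^2+\frac1{z^2}\Big)dz,
\]
which is the stated formula. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:one}}

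Since $\Sigma_2=0$, the state is the number $n$ of pulls of arm 1. By Lemma \ref{lem:profile}(c), $q(n)$ is nondecreasing. The best control that pulls arm 1 with probability $p$ gains $c+\varphi(q(n),p)$, where
\[
\varphi(q,p)=\max_{\mathbb P(\mathcal A)=p}\E[(\sqrt q\,g-c)\mathbf 1_{\mathcal A}].
\]
This function is nondecreasing in $q$ and concave in $p$.

Up to $O(1)$, $V_T-cT$ equals the supremum of $\int_0^T\varphi(q(n(t)),\dot n(t))\,dt$ over paths with $n(0)=0$, $0\le\dot n\le1$ and $n(T)<T$. In one direction, interpolate a plan linearly and drop its last round. In the other, average $\dot n$ over unit intervals and put one pull of arm 1 in front.

By the definition of the bonus, $\varphi(q,p)\le\ell-p\,b(q,\ell)$ for every $\ell>0$. Equality holds at $p=p(q,\ell):=\mathbb P(\sqrt q\,g+b(q,\ell)>c)$. So a path that ends at $n$ has value at most
\[
L(\ell)=\ell T-\int_0^nb(q(n'),\ell)\,dn'.
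\]

Conversely, fix $n<T$. The path $\dot n=p(q,\ell)$ reaches $n$ at time $T_\ell=\int_0^n dn'/p(q(n'),\ell)$. If $T_\ell\le T$ and the path stops there, its value is $L(\ell)-\ell(T-T_\ell)$. The function $T_\ell$ is continuous in $\ell$ and tends to $n<T$ as $\ell\to\infty$. If $T_\ell=T$ for some $\ell$, that path has value $L(\ell)$. Otherwise $T_\ell<T$ for all $\ell$, and we let $\ell\to0$. In both cases the best value is $\inf_\ell L(\ell)$. Take the supremum over $n$ and apply Theorem \ref{thm:main}. \hfill$\square$

\end{document}
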